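# Optimal Error Bounds for Extreme Point Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Ma, Shao and So established error bounds for partial permutation matrices, size-constrained assignment matrices and non-negative semi-orthogonal matrices, and derived exact penalty formulations from them. All three of their constants grow with the problem size. We show that none of this growth is necessary. For the two assignment cases we prove an error bound with constant $\sqrt2$, and with the entrywise $\ell_1$ norm of the orthogonality residual replaced by the smaller Frobenius norm. For all three penalty formulations we determine the optimal constant, and hence the worst-case exact penalization threshold, at every problem size. We also show that the existing assignment penalty can have infeasible strict local minimizers for every penalty parameter, and we give a reweighted penalty that removes them.

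## 1 Introduction

Extreme point pursuit (EXPP), developed in the two-part study [1, 2], turns a constant modulus problem into a penalized problem over a convex set. Part II [2] treats three difficult constraint sets: partial permutation matrices (PPMs), size-constrained assignment matrices (SAMs), and non-negative semi-orthogonal matrices (NSOMs). Each is relaxed column by column, so that projections are cheap. An error bound then guarantees exact penalization once the penalty parameter exceeds a multiple of the error bound constant.

For matrices with $r$ columns, the constants in [2] have order $\sqrt r$ for PPMs and NSOMs, and order $\kappa^2r^{3/2}$ for SAMs with clusters of size $\kappa$. To our knowledge they have not been improved. The related NSOM bounds of Jiang et al. [3] and Chen et al. [4] also grow with $r$. The later studies [5, 6] analyze exact penalties and local solutions for selection vectors, which have a single column and hence no conflicts between columns.

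Our main result is that

$$
\operatorname{dist}(X,\mathcal U^{n,r}_{\kappa})\le \sqrt2\,\|X^\top X-\operatorname{Diag}(\kappa)\|_{\rm F}
$$

on the column-wise relaxation of the SAM set $\mathcal U^{n,r}_\kappa$. This strengthens Theorems 1 and 2 of [2] in both the constant and the residual. For the $\ell_1$ residual used in those theorems, we show that the optimal constant is $\sqrt2$ when some rows are unassigned and $1/\sqrt2$ when all rows are assigned. We also find the optimal constant for the NSOM penalty of [2], which never exceeds $\sqrt{4-\sqrt2}\approx1.608$.

Section 2 reviews the setting and the known bounds. Section 3 presents the new bounds and a reweighted formulation. Section 4 evaluates the constants for several applications, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 A Recap of EXPP

We write $x_j$ for the $j$th column of a matrix $X$ and $\bar x_i$ for its $i$th row. The norm $\|\cdot\|_{\ell_p}$ is entrywise, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Distances and Lipschitz constants refer to the Frobenius norm.

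Let $\mathcal V\subset\mathcal X$ be non-empty compact sets, and let $h\ge0$ be a continuous function on $\mathcal X$ that vanishes on $\mathcal V$. The formulation

$$
\min_{X\in\mathcal X}F_\lambda(X):=f(X)+\lambda h(X)\tag{1}
$$

is called *exact* if it has the same solution set as $\min_{X\in\mathcal V}f(X)$. The sufficiency part of the next lemma is the classical error bound principle [7].

**Lemma 1.** *Let $K>0$. Suppose that $\operatorname{dist}(X,\mathcal V)\le\nu h(X)$ on $\mathcal X$, with equality at some $X^\circ\notin\mathcal V$. Then (1) is exact for every $K$-Lipschitz $f$ if and only if $\lambda>K\nu$.*

*Proof of Lemma 1:* Let $\lambda>K\nu$ and $X\notin\mathcal V$. A nearest point $Y\in\mathcal V$ satisfies $F_\lambda(Y)\le f(X)+K\nu h(X)<F_\lambda(X)$, which gives exactness. If $\lambda\le K\nu$, take $f=-K\operatorname{dist}(\cdot,\mathcal V)$. Then $F_\lambda=0$ on $\mathcal V$ while $F_\lambda(X^\circ)\le0$, so (1) is not exact. ∎

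We consider the following sets.

1. *SAMs and PPMs.* Let $\kappa$ be a vector of $r$ positive integers with $N:=\mathbf 1^\top\kappa\le n$, and let $D=\operatorname{Diag}(\kappa)$. The SAM set and its relaxation are
$$
\begin{aligned}
\mathcal U&=\mathcal U^{n,r}_\kappa=\{X\in\{0,1\}^{n\times r}\mid X^\top\mathbf 1=\kappa,\ X\mathbf 1\le\mathbf 1\},\\
\tilde{\mathcal U}&=\{X\in[0,1]^{n\times r}\mid X^\top\mathbf 1=\kappa\}.
\end{aligned}
$$
The PPM case is $\kappa=\mathbf 1$. For $X\in\tilde{\mathcal U}$, define
$$
a(X)=N-\|X\|_{\rm F}^2,\qquad b(X)=2\sum_{j<k}x_j^\top x_k .
$$
Here $a$ measures how fractional the entries are, and $b$ measures how much the columns overlap. The penalty in [2] is
$$
q(X)=a(X)+b(X)=\|X^\top X-D\|_{\ell_1}=N+\|X\mathbf 1\|_2^2-2\|X\|_{\rm F}^2 .
$$
Theorems 1 and 2 of [2] give $\operatorname{dist}(X,\mathcal U)\le\nu q(X)$ on $\tilde{\mathcal U}$, with
$$
\nu=11\sqrt r\ \ \text{(PPMs)},\qquad \nu=3\sqrt N\sum_{j=1}^r(1+2\kappa_j)(1+\sqrt{\kappa_j})\ \ \text{(SAMs)}.\tag{2}
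$$

2. *NSOMs.* For $n\ge r$, the NSOM set and its relaxation are
$$
\mathcal S_+^{n,r}=\{X\in\mathbb R_+^{n\times r}\mid X^\top X=I\},\qquad
\tilde{\mathcal B}_+=\{X\in\mathbb R_+^{n\times r}\mid\|x_j\|_2\le1\ \forall j\}.
$$
For $p\in\{1,2\}$, let
$$
\psi_p(X)=\Big[\sum_{j=1}^r(1-\|x_j\|_2)^p+\sum_{i=1}^n(\|\bar x_i\|_1-\|\bar x_i\|_\infty)^p\Big]^{1/p}.
$$
Theorem 5 of [2] gives $\operatorname{dist}(X,\mathcal S_+^{n,r})\le\nu\psi_2(X)\le\nu\psi_1(X)$ on $\tilde{\mathcal B}_+$, with $\nu=\max\{\sqrt6,2\sqrt r\}$.

## 3 Optimal Error Bound Analysis

The first four subsections treat PPMs and SAMs together. The last two treat NSOMs.

### 3.1 Examples: Graph Matching and Size-Constrained Clustering

Graph matching minimizes $\|XA-BX\|_{\rm F}^2$ over permutation matrices, where $A$ and $B$ are adjacency matrices. Size-constrained clustering minimizes $-\operatorname{tr}(D^{-1}X^\top RX)$ over $\mathcal U$, where $R$ is the Gram matrix of the data. In [2], both are handled through

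$$
\min_{X\in\tilde{\mathcal U}}f(X)+\lambda q(X).\tag{3}
$$

In both examples every row is assigned, so $N=n$. The constant $\nu$ also enters the algorithm: the clustering experiments in [2] increase $\lambda$ in steps of $0.1K\nu$. On the largest dataset used there, (2) gives $\nu>9\times10^9$.

### 3.2 Optimal Error Bounds for PPMs and SAMs

We begin with the main theorem.

**Theorem 1 (Frobenius-norm error bound for PPMs and SAMs).** *Every $X\in\tilde{\mathcal U}$ satisfies*

$$
\operatorname{dist}(X,\mathcal U)\le\sqrt2\,\|X^\top X-D\|_{\rm F}.\tag{4}
$$

*For every $(n,r,\kappa)$ with $N<n$, equality holds at some $X\notin\mathcal U$.*

The proof is in Appendix B. The right-hand side of (4) is at most $\sqrt2\,q(X)$, so both constants in (2) can be replaced by $\sqrt2$. When $N=n$, the constant for $q$ can be halved.

**Theorem 2 (optimal constant for the EXPP penalty).** *Exclude the case $r=1$, $\kappa_1=n$, in which $\tilde{\mathcal U}$ is a single point. Every $X\in\tilde{\mathcal U}$ satisfies*

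$$
\operatorname{dist}(X,\mathcal U)\le\min\big\{\nu^\star q(X),\sqrt{q(X)}\big\},\qquad
\nu^\star=\begin{cases}\sqrt2,&N<n,\\ 1/\sqrt2,&N=n.\end{cases}\tag{5}
$$

*For every $(n,r,\kappa)$, some $X\notin\mathcal U$ satisfies $\operatorname{dist}(X,\mathcal U)=\nu^\star q(X)=\sqrt{q(X)}$.*

The proof is in Appendix C. Combining it with Lemma 1 gives the threshold.

**Corollary 1.** *In the setting of Theorem 2, formulation (3) is exact for every $K$-Lipschitz $f$ if and only if $\lambda>K\nu^\star$.*

In particular, $\lambda>K/\sqrt2$ suffices for graph matching and size-constrained clustering at any size.

### 3.3 Insights and Further Remarks for PPMs and SAMs

The proofs in [2] round each column to its nearest binary vector. If the residual is not small enough to rule out collisions between columns, they bound the distance by a diameter, which depends on the dimension. We instead round at random and repair each collision where it occurs.

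If entry $(i,j)$ is selected with probability $x_{ij}$, the expected repair cost is at most linear in the overlaps $x_j^\top x_k$. This yields $\operatorname{dist}(X,\mathcal U)^2\le q(X)$. For (4), the cost must be quadratic in the overlaps, so small entries must be selected less often. We use the probabilities $(3x_{ij}-\tau_j)/2$, clipped to $[0,1]$, for suitable thresholds $\tau_j\in[\frac12,1]$. The main step is to show that each column still captures enough of its mass.

The Frobenius norm in (4) cannot be weakened to $\ell_p$ with $p>2$ without reintroducing the dimension. Let $n\ge N+r$ and start from a point of $\mathcal U$. In each column, move half of one unit entry to an unused row, with a different row for each column. Then $X^\top X-D=-I/2$ and $\operatorname{dist}(X,\mathcal U)=\sqrt{r/2}$. The constant for the $\ell_p$ residual is therefore at least $\sqrt2\,r^{1/2-1/p}$.

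### 3.4 A Reweighted EXPP for PPMs and SAMs

Corollary 1 concerns global solutions. For local solutions, increasing $\lambda$ in (3) is not enough.

**Proposition 1.** *Let $r\ge2$. There exist a linear function $f$ and a point $W\in\tilde{\mathcal U}\setminus\mathcal U$ such that $W$ is a strict local minimizer of (3) for every $\lambda>0$.*

The reason is that, when a column starts to leave a doubly occupied row, the increase in $a$ cancels the decrease in $b$ to first order. This suggests the penalty $a+2b$:

$$
\min_{X\in\tilde{\mathcal U}}f(X)+\lambda\big(N+2\|X\mathbf 1\|_2^2-3\|X\|_{\rm F}^2\big).\tag{6}
$$

A projected gradient step for (6) costs the same as one for (3). Since $a+2b\ge q$, the error bound (5) also holds for this penalty.

**Theorem 3 (exact penalization for local solutions).** *Let $f$ be $K$-Lipschitz on $\tilde{\mathcal U}$. Suppose that, for some $L\ge0$, the function $f(X)-\frac L2\|X\|_{\rm F}^2$ is concave in each column when the other columns are fixed. If $\lambda>\max\{L/2,K/\sqrt2\}$, then (6) is exact, and its set of local minimizers is precisely $\mathcal U$.*

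The concavity assumption holds whenever $\nabla f$ is $L$-Lipschitz. For the clustering objective it holds with $L=0$. Since $\mathcal U$ is finite, each of its points is a local solution of the original problem, so the two problems have the same local solutions. Proposition 1 and Theorem 3 are proved in Appendix D.

### 3.5 Example: Orthogonal Non-Negative Matrix Factorization

Orthogonal non-negative matrix factorization (ONMF) reduces to minimizing $-\operatorname{tr}(X^\top RX)$ over $\mathcal S_+^{n,r}$. Up to an additive constant, the formulation proposed in [2] for such problems is

$$
\min_{X\in\tilde{\mathcal B}_+}f(X)+\lambda\Big[r-\|X\|_{\rm F}^2+\sum_{i=1}^n(\|\bar x_i\|_1-\|\bar x_i\|_\infty)\Big].\tag{7}
$$

The bracket is at least $\psi_1(X)$, with equality when all columns have unit norm.

### 3.6 An Optimal Error Bound for NSOMs

For $r=1$ the distance to $\mathcal S_+^{n,1}$ equals $\psi_1=\psi_2$, so let $n\ge r\ge2$. Define

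$$
m_1=\Big\lceil\frac{n-1}{r-2}\Big\rceil,\qquad m_2=\Big\lceil\frac n{r-1}\Big\rceil,\qquad\theta_m=2-2\sqrt{1-\frac1m},
$$

$$
\omega_m=\Big[\tfrac32+\theta_m+\sqrt{(1+\theta_m)^2+\tfrac14}\,\Big]^{1/2},
$$

where $m_1=\infty$ if $r=2$, and $\theta_\infty=0$. Note that $m_1\ge m_2\ge2$.

**Theorem 4 (dimension-free error bounds for NSOMs).** *Every $X\in\tilde{\mathcal B}_+$ satisfies*

$$
\operatorname{dist}(X,\mathcal S_+^{n,r})\le\sqrt{2+\theta_{m_1}}\;\psi_1(X)\le\sqrt{4-\sqrt2}\;\psi_1(X),\tag{8}
$$

$$
\operatorname{dist}(X,\mathcal S_+^{n,r})\le\omega_{m_2}\psi_2(X)\le1.937\,\psi_2(X).\tag{9}
$$

*For every $n\ge r\ge2$, the first inequality in (8) is an equality at some $X\notin\mathcal S_+^{n,r}$ with unit-norm columns. The best constant for $\psi_2$ lies in $[\omega_{m_1},\omega_{m_2}]$. In particular, $\omega_{m_2}$ is optimal whenever $m_1=m_2$, which includes the range $r\le n\le2r-3$.*

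The proof is in Appendix E. Applying Lemma 1 again, we obtain:

**Corollary 2.** *Formulation (7) is exact for every $K$-Lipschitz $f$ if and only if $\lambda>K\sqrt{2+\theta_{m_1}}$.*

## 4 The Constants in Different Applications

The table evaluates the old and new constants at problem sizes used in [2]. In each case, exactness is guaranteed when $\lambda/K$ exceeds the listed value. The entries come from the formulas above; we report no algorithmic experiments.

| Application | Size | Constant in [2] | Optimal constant |
|---|---|---|---|
| Graph matching | $n=r=500$ | $246$ | $1/\sqrt2$ |
| Clustering, Iris | $r=3$, $\kappa_j=50$ | $9.0\times10^4$ | $1/\sqrt2$ |
| Clustering, Fashion MNIST | $r=10$, $\kappa_j=7000$ | $9.4\times10^9$ | $1/\sqrt2$ |
| ONMF, TDT2 | $n=7809$, $r=25$ | $10$ | $\approx1.4153$ |

Optimality here refers to the worst case over $K$-Lipschitz objectives. A particular objective may allow a smaller $\lambda$.

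## 5 Conclusion

We determined the optimal error bound constants and exact penalization thresholds for the three EXPP formulations of [2]. For PPMs and SAMs, a dimension-free bound holds even with the Frobenius residual, and a reweighted penalty extends exactness to local solutions.

Two constants remain undetermined. For $N=n$ and $r\ge2$, the best constant in (4) lies in $[1,\sqrt2]$, where the lower bound comes from the collision matrix of Appendix A. For $m_1\ne m_2$, the best constant for $\psi_2$ is located only within $[\omega_{m_1},\omega_{m_2}]$.

## Appendix

### A. Some Basic Results

1. *Integral polytopes.* For an integer $k$, the sets $\{x\in[0,1]^n\mid\mathbf 1^\top x=k\}$ and $\{x\in[0,1]^n\mid\mathbf 1^\top x\le k\}$ have binary vertices. Hence any point of either set is the mean of a random binary vector in the same set.

2. *Distance to a binary point.* Let $X,V\in\tilde{\mathcal U}$ with $V$ binary, and put $t=N-\langle X,V\rangle$. The negative entries of $X-V$ sum to $-t$, and the positive entries sum to $t$. Therefore
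$$
\|X-V\|_{\rm F}^2=2t-a(X)\le2t^2.\tag{10}
$$
Distinct binary points of $\tilde{\mathcal U}$ are at distance at least $\sqrt2$.

3. *Split matrix.* Suppose $N<n$. Take a point of $\mathcal U$ and move half of a unit entry in column 1 to an unused row. The result $S$ satisfies $S^\top S-D=-\frac12e_1e_1^\top$. It has two entries equal to $\frac12$, so
$$
\operatorname{dist}(S,\mathcal U)=1/\sqrt2,\qquad q(S)=\|S^\top S-D\|_{\rm F}=1/2.\tag{11}
$$

4. *Collision matrix.* Suppose $r\ge2$. Take a point of $\mathcal U$ and move a unit entry in column 2 to a row occupied by column 1. The result $W$ is a binary point of $\tilde{\mathcal U}\setminus\mathcal U$ with
$$
\operatorname{dist}(W,\mathcal U)=\|W^\top W-D\|_{\rm F}=\sqrt2,\qquad q(W)=2.\tag{12}
$$

The next lemma describes the rounding and repair procedure.

**Lemma 2.** *Let $X\in\tilde{\mathcal U}$, and let $P\in[0,1]^{n\times r}$ satisfy $P^\top\mathbf 1\le\kappa$. Then*

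$$
\operatorname{dist}(X,\mathcal U)^2\le2(N-\langle X,P\rangle)-a(X)+2\sum_{j<k}\sum_{i=1}^np_{ij}p_{ik}\min\{x_{ij},x_{ik}\}.\tag{13}
$$

*Proof of Lemma 2:* Draw independent binary vectors $v_1,\dots,v_r$ with $\mathbf 1^\top v_j\le\kappa_j$ and $\mathbb Ev_j=p_j$. In each nonzero row $i$ of $V=[v_1,\dots,v_r]$, keep one unit entry with the largest $x_{ij}$ and delete the others. If $(i,j)$ is kept and $(i,k)$ is deleted, this deletion lowers $\langle X,V\rangle$ by $x_{ik}=\min\{x_{ij},x_{ik}\}$.

Suppose $M$ unit entries remain. The columns lack $N-M$ entries in total, and $n-M\ge N-M$ rows are empty. We can therefore add unit entries to obtain some $Y\in\mathcal U$. Since $X\ge0$,

$$
\langle X,Y\rangle\ge\langle X,V\rangle-\sum_{j<k}\sum_iv_{ij}v_{ik}\min\{x_{ij},x_{ik}\}.
$$

By (10), $\operatorname{dist}(X,\mathcal U)^2\le2(N-\langle X,Y\rangle)-a(X)$. Taking expectations and using the independence of the columns gives (13). ∎

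We also use rounding without repair. Given $X\in\tilde{\mathcal U}$, let $V$ be a random binary point of $\tilde{\mathcal U}$ with independent columns and $\mathbb EV=X$. Since $\|V\|_{\rm F}^2=N$, for any fixed matrix $Z$ we have

$$
\mathbb E\|V-Z\|_{\rm F}^2=a(X)+\|X-Z\|_{\rm F}^2,\qquad\mathbb E\,b(V)=b(X).\tag{14}
$$

Moreover, $b(V)\ge2$ whenever $V\notin\mathcal U$.

**Lemma 3.** *If $W\in\tilde{\mathcal U}\setminus\mathcal U$ is binary, then $q(X)+\|X-W\|_{\rm F}^2\ge2$ for all $X\in\tilde{\mathcal U}$.*

*Proof of Lemma 3:* By (14), the left-hand side equals $\mathbb E[b(V)+\|V-W\|_{\rm F}^2]$. If $V=W$, the first term inside the expectation is at least 2. Otherwise the second term is at least 2. ∎

### B. Proof of Theorem 1

The following lemma supplies the rounding probabilities for one column.

**Lemma 4.** *Let $x\in[0,1]^n$ with $\mathbf 1^\top x=k$, where $k$ is a positive integer. Put $\alpha=k-\|x\|_2^2=\sum_ix_i(1-x_i)$. There exists $p\in[0,1]^n$ such that*

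$$
\mathbf 1^\top p\le k,\qquad p_i\le\sqrt2\,x_i^{3/2}\ \ \forall i,\qquad k-p^\top x\le\frac\alpha2+\alpha^2.\tag{15}
$$

*Proof of Lemma 4:* For $\tau\in[\frac12,1]$, let $p_i(\tau)$ be the number $x_i+(x_i-\tau)/2$ clipped to $[0,1]$. This is continuous in $\tau$, and $p_i(1)\le x_i$. Hence there is a smallest $\tau\in[\frac12,1]$ with $\mathbf 1^\top p(\tau)\le k$. Fix this $\tau$ and write $p=p(\tau)$.

The line $\frac32s-\frac14$ is tangent to the convex function $\sqrt2s^{3/2}$ at $s=\frac12$. Thus

$$
p_i\le\max\{0,\tfrac32x_i-\tfrac14\}\le\sqrt2x_i^{3/2}.
$$

It remains to bound $\ell:=k-p^\top x=\sum_ix_i(1-p_i)\ge0$. Because $(\alpha-\frac12)^2\ge0$, the last inequality in (15) follows whenever

$$
\ell\le\tfrac32\alpha-\tfrac14.\tag{16}
$$

*Case 1: $\mathbf 1^\top p<k$.* By minimality, $\tau=\frac12$. Let $T=\{i\mid p_i<1\}$. At most $k-1$ indices lie outside $T$, so $\sum_{i\in T}x_i\ge1$. For $i\in T$ we have $p_i\ge\frac32x_i-\frac14$. Hence

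$$
\ell\le\sum_{i\in T}x_i\big(\tfrac54-\tfrac32x_i\big)=\tfrac32\sum_{i\in T}x_i(1-x_i)-\tfrac14\sum_{i\in T}x_i\le\tfrac32\alpha-\tfrac14,
$$

which is (16).

In the remaining cases $\mathbf 1^\top p=\mathbf 1^\top x$, and so

$$
\alpha-\ell=\sum_i(p_i-x_i)x_i=\sum_i(p_i-x_i)(x_i-\tau).\tag{17}
$$

By the definition of $p$, every term of the last sum is non-negative.

*Case 2: $\mathbf 1^\top p=k$ and $p$ is binary.* From (17), $\ell\le\alpha$. Applying (10) to a single column gives $2\ell-\alpha\le2\ell^2\le2\alpha^2$. This is the last inequality in (15).

*Case 3: $\mathbf 1^\top p=k$ and $p$ is not binary.* Let $T=\{i\mid0<p_i<1\}$. Both $\sum_{i\in T}p_i$ and $\sum_{i\in T}(1-p_i)$ are positive integers, so each is at least 1 and $|T|\ge2$. No clipping occurs on $T$, so $p_i-x_i=(x_i-\tau)/2$ and $x_i=(2p_i+\tau)/3$ there. We use (17) and discard the non-negative terms outside $T$:

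$$
\begin{aligned}
3\alpha-2\ell=2(\alpha-\ell)+\alpha
&\ge\sum_{i\in T}\big[(x_i-\tau)^2+x_i(1-x_i)\big]\\
&=\frac13\sum_{i\in T}\big[2p_i(1-\tau)^2+2(1-p_i)\tau^2+\tau(1-\tau)\big]\\
&\ge\frac23\big[(1-\tau)^2+\tau^2+\tau(1-\tau)\big]\\
&=\frac23(1-\tau+\tau^2)\ge\frac12 .
\end{aligned}
$$

This is again (16). ∎

Now let $X\in\tilde{\mathcal U}$ and $a_j=\kappa_j-\|x_j\|_2^2$. Form $P$ by applying Lemma 4 to each column of $X$. The last inequality in (15) gives

$$
2(N-\langle X,P\rangle)-a(X)\le2\sum_ja_j^2 .
$$

The middle inequality in (15), together with $\min\{s,t\}\le\sqrt{st}$, gives

$$
\sum_ip_{ij}p_{ik}\min\{x_{ij},x_{ik}\}\le2\sum_ix_{ij}^2x_{ik}^2\le2(x_j^\top x_k)^2 .
$$

Substituting both estimates into (13) yields

$$
\operatorname{dist}(X,\mathcal U)^2\le2\sum_ja_j^2+4\sum_{j<k}(x_j^\top x_k)^2=2\|X^\top X-D\|_{\rm F}^2 .
$$

If $N<n$, the split matrix attains equality by (11). ∎

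### C. Proof of Theorem 2

Fix $X\in\tilde{\mathcal U}$. Write $d=\operatorname{dist}(X,\mathcal U)$, and write $a,b,q$ for the values of these functions at $X$. Lemma 2 with $P=X$, together with $\min\{x_{ij},x_{ik}\}\le1$, gives

$$
d^2\le2a-a+b=q.\tag{18}
$$

If $N<n$, Theorem 1 gives $d\le\sqrt2q$, and the split matrix attains both bounds by (11).

Now let $N=n$, so that $r\ge2$. The collision matrix attains both bounds by (12), and it remains to prove $d\le q/\sqrt2$. For $q\ge2$ this follows from (18), so assume $q<2$.

The $n$ row sums of $X$ add up to $n$. By the Cauchy–Schwarz inequality, $b-a=\|X\mathbf 1\|_2^2-n\ge0$. Hence

$$
a\le q/2\le b\le q<2.\tag{19}
$$

Let $V$ be the random matrix in (14), and let $\pi=\Pr(V\notin\mathcal U)$. Markov's inequality gives $\pi\le b/2$. Every feasible outcome is at squared distance at least $d^2$ from $X$. By Lemma 3, every infeasible outcome is at squared distance at least $2-q$. Therefore

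$$
a=\mathbb E\|V-X\|_{\rm F}^2\ge(1-\pi)d^2+\pi(2-q).
$$

The right-hand side is affine in $\pi$. The inequality thus remains true with $\pi$ replaced by at least one of the endpoints $0$ and $b/2$.

For the endpoint $0$, we have $d^2\le a$. Apply (10) to a nearest point of $\mathcal U$. Then $t=(a+d^2)/2\le a$, and so $d\le\sqrt2\,t\le\sqrt2\,a\le q/\sqrt2$.

For the endpoint $b/2$, substituting $a=q-b$ gives $(2-b)d^2\le2q-4b+bq$. By (19),

$$
(2-b)\frac{q^2}2-(2q-4b+bq)=(2-q)\Big(2b-q+\frac{bq}2\Big)\ge0 .
$$

Dividing by $2-b>0$ gives $d^2\le q^2/2$. ∎

### D. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1:* Let $W$ be a collision matrix and $f(X)=-\langle W,X\rangle$. For $X\in\tilde{\mathcal U}$, put $\delta=\|X-W\|_{\rm F}$. By (10), $f(X)-f(W)\ge\delta/\sqrt2$. By Lemma 3 and (12), $q(X)-q(W)\ge-\delta^2$. The objective of (3) at $X$ therefore exceeds its value at $W$ by at least $\delta/\sqrt2-\lambda\delta^2$. This is positive for $0<\delta<1/(\sqrt2\lambda)$. ∎

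*Proof of Theorem 3:* Write $F=f+\lambda(a+2b)$, and let $X$ be a local minimizer of $F$ on $\tilde{\mathcal U}$. The function $b$ is affine in each column and $\lambda>L/2$, so $F$ is strictly concave in each column. Each $x_j$ is thus a vertex of its column polytope, and $X$ is binary.

Suppose $X\notin\mathcal U$. Then some row $i$ contains $s\ge2$ unit entries. Since $N\le n$, some row $i'$ is zero. In a column with a unit entry in row $i$, move mass $\varepsilon\in(0,1)$ from row $i$ to row $i'$. Then $a$ increases by $2\varepsilon(1-\varepsilon)$, $b$ decreases by $2(s-1)\varepsilon$, and $f$ increases by at most $\sqrt2K\varepsilon$. The change in $F$ is at most $(\sqrt2K-2\lambda)\varepsilon<0$, which contradicts local minimality.

Hence every local minimizer lies in $\mathcal U$. A global minimizer exists by compactness, and $F=f$ on $\mathcal U$, so (6) is exact.

Conversely, let $Y\in\mathcal U$, $X\in\tilde{\mathcal U}$ and $\delta=\|X-Y\|_{\rm F}$. By (10), $a(X)\ge\sqrt2\delta-\delta^2$. Thus

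$$
F(X)-F(Y)\ge(\sqrt2\lambda-K)\delta-\lambda\delta^2,
$$

which is positive for all sufficiently small $\delta>0$. ∎

### E. Proof of Theorem 4

Fix $X\in\tilde{\mathcal B}_+$ and write $d=\operatorname{dist}(X,\mathcal S_+^{n,r})$. For a partition $\mathcal J=(J_1,\dots,J_r)$ of the rows, with empty parts allowed, define

$$
\Phi(\mathcal J)=\sum_{j=1}^r\Big[1+\|x_j\|_2^2-2\Big(\sum_{i\in J_j}x_{ij}^2\Big)^{1/2}\Big].
$$

We use two properties of $\Phi$.

(i) *If no part is empty, then $d^2\le\Phi(\mathcal J)$.* Let $y_j$ be the normalized restriction of $x_j$ to $J_j$. If that restriction is zero, use any non-negative unit vector supported on $J_j$. Then $Y\in\mathcal S_+^{n,r}$ and $\|X-Y\|_{\rm F}^2=\Phi(\mathcal J)$.

(ii) *If $|J_j|\ge m\ge2$, one row can be moved from $J_j$ to an empty part while increasing $\Phi$ by at most $\theta_m$.* Move the row with the smallest $x_{ij}$. The restricted norm of $x_j$ is at most 1, and it retains at least the fraction $\sqrt{1-1/m}$ of its value. The term of the receiving column does not increase.

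Assign each row to a column in which it has a largest entry. Call the resulting partition $\mathcal I$, and let $E$ be its number of empty parts. Put

$$
u_j=\Big(\sum_{i\in I_j}x_{ij}^2\Big)^{1/2},\qquad\beta_j=\Big(\sum_{i\notin I_j}x_{ij}^2\Big)^{1/2},\qquad\sigma_j=\sum_{i\notin I_j}x_{ij},
$$

and let $\alpha_j=1-\|x_j\|_2$ and $\gamma_j=\alpha_j+\beta_j$. Then $0\le1-u_j\le\gamma_j\le1$, with $\gamma_j=1$ whenever $I_j$ is empty. Also,

$$
\psi_1=\sum_j(\alpha_j+\sigma_j)\ge\sum_j\gamma_j\ge E,\qquad\psi_2^2\ge\sum_j(\alpha_j^2+\beta_j^2),\tag{20}
$$

$$
\Phi(\mathcal I)=\sum_j\big[(1-u_j)^2+\beta_j^2\big]\le\sum_j(\gamma_j^2+\beta_j^2)\le2\psi_1^2.\tag{21}
$$

*The bound (9).* As long as some part is empty, another part has at least $m_2$ rows. Apply (ii) $E$ times and use $E\le\sum_j\gamma_j^2$. With $c=1+\theta_{m_2}$, this gives

$$
d^2\le\sum_j\big[c(\alpha_j+\beta_j)^2+\beta_j^2\big].\tag{22}
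$$

The quadratic form in brackets has matrix $\begin{bmatrix}c&c\\c&c+1\end{bmatrix}$, whose largest eigenvalue is $\omega_{m_2}^2$. Now (9) follows from (20) and $\omega_{m_2}\le\omega_2<1.937$.

*The bound (8).* If $E=0$, use (i) and (21). If $E\ge2$, then $\psi_1\ge2$. Since $c<2$ and $\beta_j\le\gamma_j\le1$, (22) gives $d^2\le3\sum_j\gamma_j\le3\psi_1\le2\psi_1^2$.

Suppose $E=1$, with $I_k$ empty. Let $\xi=x_{ik}$ be a largest entry of $x_k$, and let $I_j$ be the part containing row $i$.

If $|I_j|=1$, then $r\ge3$, and the other $r-2$ non-empty parts cover $n-1$ rows. One of them has at least $m_1$ rows. By (ii), (21) and $\psi_1\ge1$,

$$
d^2\le2\psi_1^2+\theta_{m_1}\le(2+\theta_{m_1})\psi_1^2 .
$$

If $|I_j|\ge2$, put $\eta=x_{ij}$ and $\zeta=(u_j^2-\eta^2)^{1/2}$. Moving a row other than $i$ from $I_j$ to $I_k$ increases $\Phi$ by at most $2(u_j-\eta)$. Moving row $i$ instead changes $\Phi$ by $2(u_j-\zeta-\xi)$. Since $\eta+\zeta\ge u_j$, the average of these two quantities is at most $u_j-\xi\le1-\xi$. The better move therefore gives

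$$
d^2\le2\sum_{l\ne k}\gamma_l^2+2+\beta_k^2-\xi .
$$

As $I_k$ is empty, $\beta_k=\|x_k\|_2\le\sqrt{\xi\sigma_k}\le(\xi+\sigma_k)/2$. Hence $\beta_k^2-\xi\le\beta_k-\xi\le\sigma_k-\beta_k$. Since $\sigma_k\ge\beta_k$,

$$
2+\beta_k^2-\xi\le2(1+\sigma_k-\beta_k)^2=2(\alpha_k+\sigma_k)^2 .
$$

By (20), $d^2\le2\psi_1^2$. This proves the first inequality in (8) in all cases. The second follows from $\theta_{m_1}\le\theta_2=2-\sqrt2$.

*Optimality.* Let $s\in[0,1]$, $x_1=e_1$ and $x_2=se_1$. If $r\ge3$, split rows $2,\dots,n$ into $r-2$ non-empty blocks of size at most $m_1$, and let $x_3,\dots,x_r$ be their normalized indicator vectors. Then $\psi_1(X)=1$ and $\psi_2(X)^2=(1-s)^2+s^2$.

The columns of any $Y\in\mathcal S_+^{n,r}$ have disjoint supports. Thus one of $y_1,y_2$ vanishes in row 1, and $x_1^\top y_1+x_2^\top y_2\le1$. If $r\ge3$, that column occupies a row in the block of some $x_j$ with $j\ge3$, which forces $x_j^\top y_j\le\sqrt{1-1/m_1}$. For every $r\ge2$ we obtain $\langle X,Y\rangle\le r-1-\theta_{m_1}/2$, and hence

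$$
d^2\ge1+\theta_{m_1}+s^2.\tag{23}
$$

For $s=1$ all columns have unit norm, and (23) shows equality in the first inequality of (8).

Finally, the right-hand side of (23) is the quadratic form in (22), with $c=1+\theta_{m_1}$, evaluated at $(1-s,s)$. Its matrix has positive entries, so we can choose $s$ such that $(1-s,s)$ is a leading eigenvector. Then $d\ge\omega_{m_1}\psi_2(X)$. ∎

### F. Relationship of the Proofs with Prior Work

The relaxations, the residuals $q$ and $\psi_p$, and the formulations (3) and (7) are due to [2].

Averaging over binary points is the standard proof of the Marcus–Ree inequality [8], which states that every doubly stochastic $X$ admits a permutation matrix $Y$ with $\langle X,Y\rangle\ge\|X\|_{\rm F}^2$. That argument needs the row constraints, which $\tilde{\mathcal U}$ omits. Lemma 2 handles their absence by randomized rounding [9] followed by conflict removal, in the spirit of contention resolution [10]. The ingredients specific to this paper are the probabilities in Lemma 4 and the use of Lemma 3 to obtain the optimal constant when $N=n$.

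Using strict concavity to force local solutions to be binary is standard. It is used over convex hulls in [1, 6], and [5] obtains equivalence of local solutions for selection vectors with a non-smooth penalty. Proposition 1 shows that, with several columns, being binary does not make a local solution of (3) feasible. This is why (6) changes the relative weights.

The initial partition $\mathcal I$ in Appendix E is the row-wise rounding of [3], also used in [2, 4]. Theorem 4 comes from repairing the columns that this rounding leaves empty and accounting for the cost of each repair.
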